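# A Short Convergence Proof for a Levenberg-Marquardt Method with the Fischer-Burmeister Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behling, Fischer, Schönefeld, and Strasdat proved that a constrained Levenberg-Marquardt method for the Fischer-Burmeister reformulation of a sufficiently smooth Karush-Kuhn-Tucker (KKT) system converges locally with order at least 1.5. Their theorem assumes a locally unique primal solution and a local error bound, and it allows degenerate KKT points and nonisolated multipliers. We give a shorter proof under the same assumptions. It combines an elementary inequality for the Fischer-Burmeister function with one application of Hoffman's error bound to a system with a fixed matrix. The index sets, the case analysis, and the decomposition of the multiplier set in the original proof are no longer needed.

**Keywords.** Karush-Kuhn-Tucker system; Fischer-Burmeister function; degenerate solution; constrained Levenberg-Marquardt method; Hoffman's error bound

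## 1. Introduction

This note concerns the Karush-Kuhn-Tucker (KKT) system

$$F(x)+g'(x)^\top u=0,\qquad g(x)+s=0,\qquad s\ge 0,\quad u\ge 0,\quad s^\top u=0. \tag{1}$$

We always assume that $F:\mathbb R^n\to\mathbb R^n$ has a locally Lipschitz first derivative and that $g:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz second derivative. The solutions $z=(x,s,u)$ form a closed subset $\mathcal Z$ of $\Omega:=\mathbb R^n\times\mathbb R^m_+\times\mathbb R^m_+$.

The Fischer-Burmeister function [5],

$$\varphi(a,b):=a+b-\sqrt{a^2+b^2},$$

vanishes exactly when $a\ge0$, $b\ge0$, and $ab=0$. Hence, $\mathcal Z$ is the zero set of

$$T(z):=\begin{pmatrix}E(z)\\ \big(\varphi(s_i,u_i)\big)_{i=1}^m\end{pmatrix},\qquad\text{where}\quad E(z):=\begin{pmatrix}F(x)+g'(x)^\top u\\ g(x)+s\end{pmatrix}.$$

A solution is degenerate if $s_i=u_i=0$ for some $i$. The map $T$ is not differentiable at such a point.

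For piecewise smooth reformulations of (1), suitable error bounds give local quadratic convergence of Newton-type methods even near solutions that are both degenerate and nonisolated [3,4,6]. This theory does not cover $T$, which is not piecewise smooth. Behling, Fischer, Schönefeld, and Strasdat [1] overcame this by regularizing the multipliers more weakly than the other variables. Their main result [1, Theorem 4.4] gives local convergence of order 1.5 if the primal solution is locally unique and an error bound holds. We know of no other proof of it. Later work of Fischer and Strasdat [7] treats more general complementarity systems, but it uses a different error bound condition and obtains the R-order $4/3$.

Our aim is a simpler proof of the theorem in [1]. As is usual since [9,11], we bound the optimal value of the subproblem by inserting a step that leads to a solution. From [1] we take the insight that, at distance $d$ from $\mathcal Z$, this step should be allowed to change the multipliers by $O(\sqrt d)$.

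The main work is to find that solution. In [1], all multipliers below a threshold are forced to zero. This is justified by the Weyl-Minkowski theorem and Hoffman's bound for varying index sets, and the resulting step is then analysed in four cases. We instead look for a solution $(x^*,\tilde s,\tilde u)$ with

$$\tilde s_i\le s_i^2/\sqrt d,\qquad \tilde u_i\le u_i^2/\sqrt d\qquad\text{for all } i.$$

The reference solution satisfies these linear inequalities, and the current point violates each by at most $\sqrt d/4$. So Hoffman's bound yields the required solution at once. The squares on the right match the inequalities

$$\alpha a^2\le\varphi(a,b)^2,\qquad \beta b^2\le\varphi(a,b)^2,$$

which hold for every generalized gradient $(\alpha,\beta)$ of $\varphi$ at $(a,b)$. One line then estimates all complementarity rows, degenerate or not. This pairing is the new ingredient. In addition, concavity of $\varphi$ replaces the comparison with the minimum function in [1], and a geometric series replaces the lemma on sequences quoted there.

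Section 2 recalls the method, Section 3 collects the assumptions and tools, and Section 4 contains the proof. Norms are Euclidean, $B(z,\varrho)$ is a closed ball, and $y_+$ is the componentwise positive part of $y$. We write

$$w:=(s,u)\in\mathbb R^{2m},\qquad t(z):=\|T(z)\|,\qquad d(z):=\operatorname{dist}[z,\mathcal Z].$$

## 2. The Levenberg-Marquardt subproblem

For $z\in\Omega$, let $G(z)$ be any element of Clarke's generalized Jacobian [2] of $T$ at $z$. Its first $n+m$ rows form $E'(z)$. Row $n+m+i$ has an entry $\alpha_i$ in the column of $s_i$, an entry $\beta_i$ in the column of $u_i$, and zeros elsewhere. The numbers $(a,b,\alpha,\beta)=(s_i,u_i,\alpha_i,\beta_i)$ satisfy

$$r\alpha=r-a,\qquad r\beta=r-b,\qquad (1-\alpha)^2+(1-\beta)^2\le1,\qquad\text{where } r:=\sqrt{a^2+b^2}. \tag{2}$$

For $r>0$, this is the formula for the gradient of $\varphi$. For $r=0$, it holds because the disc in (2) is closed and convex and contains all gradients of $\varphi$.

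Following [1], set $\lambda(z):=t(z)$ and $\mu(z):=t(z)^2$ for $z\notin\mathcal Z$, and $\lambda(z):=\mu(z):=1$ for $z\in\mathcal Z$. With $\Delta=(\Delta_x,\Delta_s,\Delta_u)$, the subproblem at $z\in\Omega$ is

$$\Psi(\Delta):=\|T(z)+G(z)\Delta\|^2+\lambda(z)\|(\Delta_x,\Delta_s)\|^2+\mu(z)\|\Delta_u\|^2\ \to\ \min_\Delta\quad\text{s.t.}\quad z+\Delta\in\Omega. \tag{3}$$

By strong convexity, it has exactly one solution $\Delta(z)$. The next iterate is $z^+:=z+\Delta(z)\in\Omega$. For $z\in\mathcal Z$, we have $\Psi(0)=0$ and hence $z^+=z$.

## 3. Preliminaries

### 3.1. Assumptions

Fix $z^*=(x^*,s^*,u^*)\in\mathcal Z$. The following two assumptions are those of [1].

**Assumption 1.** *For some $\delta_*>0$, every $(x,s,u)\in\mathcal Z\cap B(z^*,\delta_*)$ has $x=x^*$.*

**Assumption 2.** *For some $\omega>0$ and $\delta>0$, every $z\in\Omega\cap B(z^*,\delta)$ satisfies $\omega\,d(z)\le t(z)$.*

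Neither strict complementarity nor uniqueness of $u^*$ is required.

### 3.2. Auxiliary results

Beyond calculus, we use only the following classical result, which is also used in [1].

**Hoffman's error bound** ([8]; see also [10, Section 1]). *For every matrix $K$ there is a constant $H$, depending only on $K$, with the following property. If $Q:=\{y\mid Ky\le c\}$ is nonempty for a vector $c$, then $\operatorname{dist}[y,Q]\le H\|(Ky-c)_+\|$ for all $y$.*

The first lemma is a form of the Taylor estimates in [1, Lemma 3.1].

**Lemma 3.1.** *There is $L>0$ such that, whenever $z$ and $z+\Delta$ lie in $B(z^*,1)$,*

$$\|E(z+\Delta)-E(z)-E'(z)\Delta\|\le L\|\Delta_x\|\,\|\Delta\|.$$

*Proof.* The map $E$ is affine in $w$, say $E(x,w)=e(x)+M(x)w$, where $e$ and $M$ have locally Lipschitz derivatives. With $\Delta_w:=(\Delta_s,\Delta_u)$, the vector to be estimated is

$$\big[E(x+\Delta_x,w)-E(x,w)-E'_x(x,w)\Delta_x\big]+\big[M(x+\Delta_x)-M(x)\big]\Delta_w .$$

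Uniformly on the ball, the two summands are bounded by constant multiples of $\|\Delta_x\|^2$ and $\|\Delta_x\|\|\Delta_w\|$, respectively. □

Part (a) of the next lemma expresses the well-known concavity and positive homogeneity of $\varphi$. Part (b) comes from a classical identity for the sides of a right triangle.

**Lemma 3.2.** *Let $a,b,\alpha,\beta$ satisfy (2). Then $\alpha,\beta\ge0$, and*

(a) *$\varphi(a,b)=\alpha a+\beta b$, and $0\le\varphi(a',b')\le\alpha a'+\beta b'$ for all $a',b'\ge0$;*

(b) *$\alpha a^2\le\varphi(a,b)^2$ and $\beta b^2\le\varphi(a,b)^2$.*

*Proof.* Put $h:=(1-\alpha,1-\beta)$. Since $\|h\|\le1$, we have $\alpha,\beta\ge0$, and the Cauchy-Schwarz inequality gives

$$\alpha a'+\beta b'=a'+b'-h^\top(a',b')\ge\varphi(a',b').$$

Equality holds at $(a',b')=(a,b)$, because there $h=(a,b)/r$ or $(a,b)=0$. Clearly, $\varphi\ge0$ on $\mathbb R^2_+$. This proves (a). Using $r^2=a^2+b^2$ and $r\ge|b|$, we get

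$$\varphi(a,b)^2=2(r-a)(r-b)=2\alpha r(r-b)\ge\alpha(r+b)(r-b)=\alpha a^2 .$$

The other inequality in (b) follows by symmetry. □

By the equality in part (a), the last $m$ entries of the linearization are

$$\big(T(z)+G(z)\Delta\big)_{n+m+i}=\alpha_i(s+\Delta_s)_i+\beta_i(u+\Delta_u)_i,\qquad i=1,\dots,m. \tag{4}$$

## 4. Local convergence

### 4.1. Estimates for one step

We abbreviate $d:=d(z)$ and $t:=t(z)$. A bound $O(\cdot)$ is meant to hold for all $z\in\Omega$ in some ball around $z^*$, where neither the ball nor the constant depends on $z$ or on the choice of $G(z)$. Note that $d\le\|z-z^*\|$. Moreover, $t=O(d)$, since $T$ is locally Lipschitz and vanishes on $\mathcal Z$.

**Theorem 4.1.** *Under Assumption 1, $\Psi(\Delta(z))=O(d^3)$.*

*Proof.* We may assume $d>0$. The solutions with primal part $x^*$ are the points $(x^*,s^*,v)$ with

$$v\ge0,\qquad F(x^*)+g'(x^*)^\top v=0,\qquad v^\top s^*=0.$$

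They form a fixed polyhedron $P=\{z'\mid Az'\le q\}$. For $\|z-z^*\|\le\delta_*/2$, a solution $\bar z$ nearest to $z$ lies in $B(z^*,\delta_*)$, and thus in $P$ by Assumption 1. Therefore,

$$\|(Az-q)_+\|\le\|A(z-\bar z)\|\le\|A\|\,d\qquad\text{and}\qquad\|(x^*-x,\,s^*-s)\|\le d. \tag{5}$$

Put $\rho:=\sqrt d$ and consider the following linear system in the unknown $z'=(x',w')$:

$$Az'\le q,\qquad w'_j\le w_j^2/\rho\quad(j=1,\dots,2m). \tag{6}$$

Only its right-hand side depends on $z$. For $z$ near $z^*$, it is solved by $z^*$. Indeed, $\rho w_j^*\le w_j^2$ is trivial if $w_j^*=0$, and otherwise $\rho w_j^*\to0$ and $w_j^2\to(w_j^*)^2>0$ as $z\to z^*$.

The point $z$ violates (6) by $O(\rho)$, because of (5) and

$$w_j-w_j^2/\rho\le\rho/4 .$$

Hoffman's bound therefore gives a solution $\tilde z=(x^*,\tilde s,\tilde u)$ of (6) such that $\tilde\Delta:=\tilde z-z$ has norm $O(\rho)$. Since $\tilde z\in P\subseteq\Omega$, the step $\tilde\Delta$ is feasible for (3), and (5) gives $\|(\tilde\Delta_x,\tilde\Delta_s)\|\le d$.

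We now estimate $\Psi(\tilde\Delta)$. From $E(\tilde z)=0$ and Lemma 3.1,

$$\|E(z)+E'(z)\tilde\Delta\|=O(d\rho)=O(d^{3/2}).$$

By (4), (6), and Lemma 3.2 (b), the remaining entries of $T(z)+G(z)\tilde\Delta$ satisfy

$$0\le\alpha_i\tilde s_i+\beta_i\tilde u_i\le\frac{\alpha_is_i^2+\beta_iu_i^2}{\rho}\le\frac{2t^2}{\rho}=O(d^{3/2}).$$

The two regularization terms add up to at most $td^2+t^2O(\rho^2)=O(d^3)$. Thus, $\Psi(\Delta(z))\le\Psi(\tilde\Delta)=O(d^3)$. □

**Theorem 4.2.** *Under Assumptions 1 and 2, there are $C>0$ and $\varrho>0$ such that, for all $z\in\Omega\cap B(z^*,\varrho)$,*

$$\|z^+-z\|\le C\sqrt{d(z)}\qquad\text{and}\qquad\omega\,d(z^+)\le t(z^+)\le C\,d(z)^{3/2}. \tag{7}$$

*Proof.* Again we may assume $d>0$. Write $\Delta:=\Delta(z)$. By Theorem 4.1, each of the three terms of $\Psi(\Delta)$ is $O(d^3)$. Assumption 2 gives $\lambda(z)\ge\omega d$ and $\mu(z)\ge\omega^2d^2$, so that

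$$\|T(z)+G(z)\Delta\|=O(d^{3/2}),\qquad\|(\Delta_x,\Delta_s)\|=O(d),\qquad\|\Delta_u\|=O(\sqrt d).$$

This proves the first estimate in (7). It also shows that $z^+\to z^*$ as $z\to z^*$. Hence, for $z$ near $z^*$, Lemma 3.1 applies to $\Delta$ and Assumption 2 applies to $z^+$.

Since $z^+\in\Omega$, Lemma 3.2 (a) shows that $\varphi(s_i^+,u_i^+)$ lies between zero and the entry (4). Together with Lemma 3.1, this yields

$$\omega\,d(z^+)\le t(z^+)\le\|T(z)+G(z)\Delta\|+L\|\Delta_x\|\,\|\Delta\|=O(d^{3/2}).\qquad\square$$

### 4.2. Convergence of the iterates

Given $z^0\in\Omega$, the method of [1] generates the sequence

$$z^{k+1}:=z^k+\Delta(z^k),\qquad k=0,1,2,\dots \tag{8}$$

A nonnegative null sequence $\{a_k\}$ has Q-order at least 1.5 if $a_{k+1}\le c\,a_k^{3/2}$ for some $c$ and all $k$. A convergent sequence has R-order at least 1.5 if its errors are bounded by such a sequence. The next statement is [1, Theorem 4.4], supplemented by the R-order of the whole sequence $\{z^k\}$.

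**Theorem 4.3.** *Under Assumptions 1 and 2, there is $\epsilon>0$ with the following property. For every $z^0\in\Omega\cap B(z^*,\epsilon)$, the sequence (8) converges to a point $\hat z\in\mathcal Z$ with $\hat x=x^*$. The sequences $\{\|T(z^k)\|\}$ and $\{\operatorname{dist}[z^k,\mathcal Z]\}$ tend to zero with Q-order at least 1.5. The sequences $\{x^k\}$ and $\{z^k\}$ converge with R-order at least 1.5.*

*Proof.* Take $C$ and $\varrho$ from Theorem 4.2, and decrease $\varrho$ until $\varrho\le\min\{\delta,\delta_*/2\}$ and $C\sqrt\varrho\le\omega/4$. Then (7) gives $d(z^+)\le d(z)/4$ on $\Omega\cap B(z^*,\varrho)$. Choose $\epsilon>0$ with $\epsilon+2C\sqrt\epsilon\le\varrho$, and write $d_k:=d(z^k)$ and $t_k:=t(z^k)$.

If $z^0,\dots,z^k\in B(z^*,\varrho)$, then $\sqrt{d_j}\le2^{-j}\sqrt\epsilon$ for $j\le k$, and therefore

$$\|z^{k+1}-z^*\|\le\epsilon+C\sum_{j=0}^k\sqrt{d_j}\le\epsilon+2C\sqrt\epsilon\le\varrho .$$

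By induction, all iterates lie in $B(z^*,\varrho)$. The step lengths are thus summable, and $\{z^k\}$ has a limit $\hat z$ with

$$\|z^k-\hat z\|\le C\sum_{j\ge k}\sqrt{d_j}\le2C\sqrt{d_k}. \tag{9}$$

Since $d_k\to0$, we have $\hat z\in\mathcal Z$ and $t_k\to0$. Assumption 1 gives $\hat x=x^*$. By (7) and Assumption 2,

$$\omega d_{k+1}\le t_{k+1}\le Cd_k^{3/2}\le C\omega^{-3/2}t_k^{3/2},$$

which proves both Q-orders. The sequence $\{\sqrt{d_k}\}$ then has Q-order at least 1.5 as well. Hence, the R-orders follow from $\|x^k-x^*\|\le d_k$, see (5), and from (9). □

## 5. Final remarks

The proof shows where the exponent 1.5 comes from. The parameter $\rho$ in (6) produces an error $O(d\rho)$ in the smooth rows and an error $O(d^2/\rho)$ in the complementarity rows, and $\rho=\sqrt d$ balances the two. We do not claim that this order is best possible. Assumption 1 is used to make the nearby solutions part of one polyhedron on which $x$ and $s$ are constant, and the argument says nothing about nonisolated primal solutions.
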